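\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{claim}{Claim}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bX}{{\boldsymbol{X}}}
\newcommand{\bG}{{\boldsymbol{G}}}
\newcommand{\bP}{{\boldsymbol{P}}}
\newcommand{\bA}{{\boldsymbol{A}}}
\newcommand{\bB}{{\boldsymbol{B}}}
\newcommand{\Id}{{\boldsymbol{I}}}
\newcommand{\bXi}{{\boldsymbol{\Xi}}}
\newcommand{\ba}{{\boldsymbol{a}}}
\newcommand{\bb}{{\boldsymbol{b}}}
\newcommand{\bc}{{\boldsymbol{c}}}
\newcommand{\bh}{{\boldsymbol{h}}}
\newcommand{\bq}{{\boldsymbol{q}}}
\newcommand{\br}{{\boldsymbol{r}}}
\newcommand{\bs}{{\boldsymbol{s}}}
\newcommand{\bu}{{\boldsymbol{u}}}
\newcommand{\bv}{{\boldsymbol{v}}}
\newcommand{\bw}{{\boldsymbol{w}}}
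\newcommand{\bx}{{\boldsymbol{x}}}
\newcommand{\by}{{\boldsymbol{y}}}
\newcommand{\bz}{{\boldsymbol{z}}}
\newcommand{\bbeta}{{\boldsymbol{\beta}}}
\newcommand{\betaopt}{{\boldsymbol{\beta}^{\circ}}}
\newcommand{\betahat}{{\hat{\boldsymbol{\beta}}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\rms}[1]{|\!|\!|#1|\!|\!|}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\KL}{KL}

\title{Rows, Columns, or Both: A Nearly Tight Lower Bound for\\ Constrained Ridge Regression with Subquadratic Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kaczmarz and Gauss-Seidel methods solve ridge regression while holding one row or one column of the $m\times n$ matrix $\bX$ at a time. Hefny, Needell and Ramdas recommended columns when $m>n$ and rows when $m<n$, and showed that one way of mixing the two wastes iterations. We ask whether \emph{any} algorithm can improve on their rule. We consider ridge regression with $\|\bX\|\le1$ over a convex set given by a projection oracle. Let $d=\min(m,n)$ be large, and let the ridge parameter satisfy $d^{-\gamma\delta}\le\lambda\le\gamma$, where $\gamma$ is a small absolute constant and $\delta\in(0,1/2]$ is fixed. We prove that a randomized algorithm with $d^{2-\delta}$ bits of memory must, in the worst case, read $\Omega(d\lambda^{-1/2}/\log^{5/2}(1/\lambda))$ rows and columns to come within a factor two of the optimal objective. The algorithm sees rows and columns exactly and chooses them adaptively. It may preprocess $\bX$ for free and make $\exp(d^{1/10})$ projections. Accelerated sweeps along the shorter dimension match the bound up to logarithmic factors. The main step shows that a product of random matrices, applied to a fresh vector, cannot be even weakly predicted from subquadratic advice and a small constant fraction of the rows and columns. The unconstrained case remains open.
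\end{abstract}

\section{Introduction}

The randomized Kaczmarz (RK) method \cite{SV} works on the \emph{rows} of a matrix $\bX$, and the randomized Gauss-Seidel (RGS) method \cite{LL} works on its \emph{columns}. Both are meant for matrices that do not fit in memory, so their natural cost is the number of rows or columns fetched. Hefny, Needell and Ramdas \cite{HNR} compared them for ridge regression and advised working along the shorter dimension of $\bX$. They also showed that the augmented projection method \cite{IZ}, which uses both rows and columns, spends many iterations doing nothing from its natural starting points.

That comparison covers three algorithms. Another might alternate between rows and columns more cleverly, select them greedily, or keep a large preconditioner. Ruling out all such ideas is delicate, because $d=\min(m,n)$ reads reveal the whole matrix. A lower bound above $d$ has to show that the algorithm is forced to read the same data again.

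We prove such a bound for ridge regression over a closed convex set $K\subseteq\R^n$,
\begin{equation}\label{eq:ridge}
\betaopt=\arg\min_{\bbeta\in K}F(\bbeta),\qquad F(\bbeta)=\|\by-\bX\bbeta\|^2+\lambda\|\bbeta\|^2 .
\end{equation}
As in projected and proximal methods, $K$ is accessed through Euclidean projections.

\paragraph{Contribution}
For $\|\bX\|\le1$ and $d^{-\gamma\delta}\le\lambda\le\gamma$, we show that algorithms with $d^{2-\delta}$ bits of memory and at most $\exp(d^{1/10})$ projections need $d/\sqrt\lambda$ reads in the worst case, up to a power of $\log(1/\lambda)$ (Theorem~\ref{thm:main}). No assumption is made on the form of the updates or on the selection rule. An accelerated method that follows the rule of \cite{HNR} attains the bound up to logarithmic factors. To our knowledge this is the first lower bound with the accelerated dependence on $\lambda$ for algorithms that may look at any row or column they like. The proof rests on a hardness result for predicting matrix products (Theorem~\ref{thm:predict}). It uses the constraint set in an essential way, and we claim nothing for $K=\R^n$.

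\paragraph{Paper Outline}
Section~\ref{sec:algs} defines the class of algorithms and reviews known upper and lower bounds. Section~\ref{sec:main} states both theorems, builds the hard instance, and derives the first theorem from the second. Section~\ref{sec:predict} proves the second theorem, and Section~\ref{sec:conclude} lists what is left open.

\section{Row and Column Algorithms for Ridge Regression}\label{sec:algs}

\paragraph{Notation}
A \emph{line} is a row or a column. Vectors and matrices are real and set in boldface. The norm $\|\cdot\|$ is Euclidean or spectral, and $\circ$ between vectors is the entrywise product. A \emph{sign vector} in $\R^k$, or a $k\times k$ \emph{sign matrix}, has independent uniform entries $\pm1/\sqrt k$. For a random vector, $\rms{\bx}=(\E\|\bx\|^2)^{1/2}$. Entropy $H$, mutual information $I$ and divergence $\KL$ use natural logarithms. Constants in $O(\cdot)$ are absolute.

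\subsection{Algorithms with $S$ bits of memory}

An algorithm knows $m,n,\by,\lambda$, has free access to a random seed, and keeps a state of $S$ bits. The initial state may be any function of $\bX$ and the seed, so preprocessing is free. In each step, the state and the seed determine one request: a row of $\bX$, a column of $\bX$, or the projection of a point onto $K$. The algorithm sees the exact answer. It then computes its next state, or its final output, as an arbitrary function of the state, the seed and the answer.

This class contains finite-precision implementations of RK, RGS and the augmented projection method. It also contains their block, greedy and accelerated variants, with any preconditioner that fits in $S$ bits.

\subsection{Known upper bounds}

Acceleration improves the dependence of RK and RGS on the ridge parameter from $1/\lambda$ to $1/\sqrt\lambda$ \cite{LS,AQRY}, and accelerated row methods can handle convex constraints \cite{ZX}. Further gains are known for tall matrices and for decaying spectra \cite{AKK,DS}.

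The simplest accelerated method is enough for our comparison. A gradient of $F$ takes one sweep over the rows or two sweeps over the columns. When $\|\bX\|\le1$ and $\lambda\le1$, accelerated projected gradient descent \cite{Nes}, sweeping along the shorter dimension, finds $\betahat\in K$ with $F(\betahat)-F(\betaopt)\le\varepsilon^2\lambda\|\betaopt\|^2$ after
\begin{equation}\label{eq:upper}
O\Big(\frac{d}{\sqrt\lambda}\log\frac{2}{\lambda\varepsilon}\Big)\ \text{reads}.
\end{equation}
This gives both $F(\betahat)\le(1+\varepsilon^2)F(\betaopt)$ and $\|\betahat-\betaopt\|\le\varepsilon\|\betaopt\|$. The method stores $O(m+n)$ numbers and tolerates small errors \cite{SLB}. On polynomially scaled instances, such as those below, logarithmically many bits per number suffice.

\subsection{Known lower bounds}

Lower bounds for finite sums either restrict the iterates to a linear span \cite{LZ} or hide each summand behind an oracle \cite{WS}. Lower bounds for matrix-vector products \cite{OX,DEM} hide the matrix in the same way. They do not constrain the rereading of lines.

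Memory limits have been studied in two nearby models. Sharan, Sidford and Valiant \cite{SSV} treat regression from a stream of fresh random rows, where the algorithm has no choice of what to read. Marsden, Sharan, Sidford and Valiant \cite{MSSV}, followed by \cite{BZJ,CP,MNS}, prove superlinear query bounds for nonsmooth convex optimization. This is the closest earlier work, and we borrow its plan of combining a random matrix with a chain of hidden vectors. There, every oracle call is charged, and the oracle withholds the next hidden vector unless the query is almost orthogonal to the whole matrix. Our oracle is essentially free and makes no such check. It reveals the next vector as soon as a query has a \emph{small} correlation with a certain target, so we must exclude even weak predictions.

Several of our tools are standard. Chain constructions go back to \cite{NY}, and cutting a computation into windows to \cite{BC}. Deleting unread data and keeping the queries that survive is the cell sampling method \cite{PTW}, applied to exact matrix-vector multiplication in \cite{CKL}. Reducing correlations by revealing random coordinates is the pinning argument of \cite{Mon,RT}. The new step combines the last two into a statement about weak correlations that can be iterated through a matrix product.

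\section{A Lower Bound for Mixing Rows and Columns}\label{sec:main}

\begin{theorem}\label{thm:main}
There is an absolute constant $\gamma>0$ with the following property. Fix $\delta\in(0,1/2]$, let $d=\min(m,n)$ be sufficiently large in terms of $\delta$, and let $d^{-\gamma\delta}\le\lambda\le\gamma$. Consider an algorithm with at most $d^{2-\delta}$ bits of memory that makes at most $\exp(d^{1/10})$ projections. Suppose that on every instance of \eqref{eq:ridge} with $\|\bX\|\le1$, $\by=0$ and $\emptyset\ne K\subseteq\{1\le\|\bbeta\|\le d\}$, its output $\betahat$ satisfies, with probability at least $1/2$, one of
\begin{equation}\label{eq:goal}
\text{(i) }\ \betahat\in K\ \text{ and }\ F(\betahat)\le2F(\betaopt),
\qquad\quad
\text{(ii) }\ \|\betahat-\betaopt\|\le\frac{\gamma\,\|\betaopt\|}{\log(1/\lambda)} .
\end{equation}
Then the worst-case number of rows and columns that it reads is at least
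\[
\frac{\gamma\,d}{\sqrt\lambda\,\log^{5/2}(1/\lambda)} .
\]
\end{theorem}

Comparing with \eqref{eq:upper}, and assuming the memory can hold $O(m+n)$ numbers, we can summarize the situation in this range of $\lambda$:
\begin{quote}
Columns when $m>n$ and rows when $m<n$ is worst-case optimal for \eqref{eq:ridge}, up to logarithmic factors, among all algorithms with subquadratic memory.
\end{quote}
The memory exponent cannot be raised above $2$, since a square matrix with short entries could then be stored after $d$ reads. For $\lambda<\lambda_0:=d^{-\gamma\delta}$, scaling $\bX$ by $\sqrt{\lambda/\lambda_0}$ shows that the bound for $\lambda_0$ still applies to goal (i).

We deduce Theorem~\ref{thm:main} from the following result. Let $\bG=(\bG_1,\dots,\bG_t)$ be independent $k\times k$ sign matrices, and put $\bP_\ell=\bG_\ell\cdots\bG_1$ and $\bP_0=\Id$. A \emph{predictor} is a deterministic procedure that receives an advice string $M=M(\bG)$ and an independent sign vector $\bv$, and then reads lines of the $\bG_\ell$ adaptively. Its memory is unlimited.

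\begin{theorem}\label{thm:predict}
There are absolute constants $p,\gamma_1,C>0$ such that the following holds for $\delta\in(0,1/2]$, all $k$ sufficiently large in terms of $\delta$, and $2\le t\le\gamma_1\delta\log k$. There is an event $\cG$, determined by $\bG$ and of probability $1-e^{-\Omega(k)}$, on which every $\|\bG_\ell\|\le7$. If a predictor has $k^{2-\delta}$ bits of advice, reads at most $pk/2$ lines, and outputs a list $\mathcal L$ of at most $\exp(k^{1/5})$ vectors of norm at most one, then
\[
\E\Big[\one_{\cG}\max_{\ba\in\mathcal L\cup\{0\}}\ip{\ba}{\bP_t\bv}\Big]\le C\,2^{-t}.
\]
\end{theorem}

Many factors are needed here. With one factor, reading a fraction $f$ of the rows already gives correlation about $\sqrt f$.

\subsection{The Hard Instance}

Set
\[
t=\lceil2\log_2(1/\lambda)\rceil,\qquad k=\Big\lfloor\frac d{t+1}\Big\rfloor,\qquad \theta=\frac1{4T},\qquad R=20(t+1)\sqrt T,
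\]
where $T$ is the largest even integer not exceeding $\big(2000(t+1)^{3/2}\sqrt\lambda\big)^{-1}$. For $\gamma$ small and $d$ large we have $T\ge2$, the numbers $T$, $R$ and $7^t$ are at most $k^{1/100}$, and Theorem~\ref{thm:predict} applies with $\delta/2$ in place of $\delta$.

Split the first $(t+1)k$ coordinates of $\bbeta$ into blocks $\bbeta^{(0)},\dots,\bbeta^{(t)}\in\R^k$. Define $\bX$ by
\[
\bX\bbeta=\tfrac18\big(\bbeta^{(\ell-1)}-\bG_\ell^\top\bbeta^{(\ell)}\big)_{\ell=1}^t,
\]
padded with zeros to size $m\times n$. Each line of $\bX$ is determined by at most one line of one $\bG_\ell$, and $\|\bX\|\le1$ on $\cG$.

Draw independent sign vectors $\bv_1,\dots,\bv_T$ and put $\bw_s=\bP_t\bv_s$. Consider the $T$ constraints
\begin{equation}\label{eq:chain}
\ip{\bv_1}{\bbeta^{(0)}}\ge1,\qquad
\ip{\bv_{s+1}}{\bbeta^{(0)}}\ge\ip{\bw_s}{\bbeta^{(t)}}-\theta\quad(1\le s<T).
\end{equation}
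Let $K_s$ be the set of $\bbeta$ with $\|\bbeta\|\le R$ that satisfy the first $s$ of them, and let $K=K_T$. Thus $K_s$ is determined by $\bv_1,\dots,\bv_s$ and $\bw_1,\dots,\bw_{s-1}$.

\begin{claim}\label{clm:instance}
With probability at least $0.98$, the event $\cG$ and the following statements hold.
\begin{enumerate}
\item If $\bu$ is a sum of distinct vectors $\bv_s$, then $\|\bP_\ell\bu\|^2\le2T$ for $0\le\ell\le t$.
\item The set $K$ contains a point of the null space of $\bX$. In particular $F(\betaopt)\le\lambda R^2$.
\item Every $\bbeta\in K$ with $\|\bX\bbeta\|\le2\sqrt\lambda R$ has $\ip{\bv_s}{\bbeta^{(0)}}\ge1/2$ for all $s$.
\end{enumerate}
\end{claim}

\begin{proof}
For fixed $\bx,\bx'$, the variable $\ip{\bG_\ell\bx}{\bG_\ell\bx'}$ has mean $\ip{\bx}{\bx'}$ and variance at most $2\|\bx\|^2\|\bx'\|^2/k$. Also $\E\ip{\bv_s}{\bv_{s'}}^2=1/k$ for $s\ne s'$. Apply Chebyshev's inequality with deviation $k^{-1/3}$, one layer at a time. Outside an event of probability $O(tT^2k^{-1/3})=o(1)$,
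\begin{equation}\label{eq:gram}
\big|\ip{\bP_\ell\bv_s}{\bP_\ell\bv_{s'}}-\one_{s=s'}\big|\le k^{-1/4}\quad\text{for all }\ell,s,s'.
\end{equation}
This gives the first statement.

For the second, define $\tilde\bbeta^{(t)}=2\sum_s\bw_s$ and $\tilde\bbeta^{(\ell-1)}=\bG_\ell^\top\tilde\bbeta^{(\ell)}$, with zeros in the remaining coordinates. Then $\bX\tilde\bbeta=0$. By \eqref{eq:gram}, each number $\ip{\bv_s}{\tilde\bbeta^{(0)}}=\ip{\bw_s}{\tilde\bbeta^{(t)}}$ is within $2Tk^{-1/4}\le\theta/2$ of $2$, so \eqref{eq:chain} holds.

It remains to bound the norm. With $\bB=\bG_t\cdots\bG_{\ell+1}$ we have $\tilde\bbeta^{(\ell)}=2\bB^\top\bB\bP_\ell\sum_s\bv_s$, and hence $\E\|\tilde\bbeta^{(\ell)}\|^2=(4T/k)\,\E\|\bB\bB^\top\|_F^2$. For fixed symmetric $\bA$, computing entry by entry gives
\[
\E\|\bG_1\bA\bG_1^\top\|_F^2\le\Big(1+\frac1k\Big)\|\bA\|_F^2+\frac{(\Tr\bA)^2}k,
\qquad
\E(\Tr\bG_1\bA\bG_1^\top)^2\le(\Tr\bA)^2+\frac2k\|\bA\|_F^2 .
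\]
By induction, a product $\bB$ of $j\le t$ factors satisfies $\E\|\bB\bB^\top\|_F^2\le(2j+1)k$ and $\E(\Tr\bB\bB^\top)^2\le k^2+jk$. So $\E\|\tilde\bbeta\|^2\le4T(t+1)^2=R^2/100$, and $\|\tilde\bbeta\|\le R$ with probability at least $0.99$.

For the third statement, put $\bu=\sum_{s'<s}\bv_{s'}$ and add the first $s$ constraints. This gives
\[
\ip{\bv_s}{\bbeta^{(0)}}\ge\tfrac34-\ip{\bu}{\bbeta^{(0)}}+\ip{\bP_t\bu}{\bbeta^{(t)}}
=\tfrac34-\sum_{\ell=1}^t\ip{\bP_{\ell-1}\bu}{\bbeta^{(\ell-1)}-\bG_\ell^\top\bbeta^{(\ell)}} .
\]
The last sum is at most $\sqrt{2Tt}\cdot8\|\bX\bbeta\|\le453\,T(t+1)^{3/2}\sqrt\lambda\le1/4$.
\end{proof}

\subsection{One Constraint per Window}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $Q=\lfloor pk/2\rfloor$. For small $\gamma$, the number $QT/2$ exceeds the claimed bound. Suppose that the algorithm always reads fewer than $QT/2$ lines. Cut a run into windows, ending a window after every $Q$th read.

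Define a \emph{modified run} in which projections requested in window $s$ are taken onto $K_s$ instead of $K$, with answer $0$ if $K_s$ is empty. Stop this run, with output $0$, if window $T/2$ ends or if some window exceeds $\exp(d^{1/10})$ projections. A projection onto $K_s\supseteq K$ that lands in $K$ is also the projection onto $K$. So on the event of Claim~\ref{clm:instance}, the true and modified runs coincide provided that all answers in the modified run lie in $K$.

An answer $\bbeta\in K_s$ given in window $s$ can lie outside $K$ only if
\begin{enumerate}
\item[(a)] $\ip{\bw_s}{\bbeta^{(t)}}>\theta/2$, or
\item[(b)] for some $s'>s$, either $\ip{\bv_{s'}}{\bP_t^\top\bbeta^{(t)}}>\theta/2$ or $\ip{\bv_{s'}}{\bbeta^{(0)}}<-\theta/2$.
\end{enumerate}
In (b), the vector $\bv_{s'}$ is independent of the pair $(\bG,\bbeta)$. On $\cG$, Hoeffding's inequality bounds each such probability by $\exp(-k\theta^2/(8\cdot49^tR^2))\le\exp(-\sqrt k)$. The union over all answers and all $s'$ has probability $o(1)$.

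For (a), fix the seed and $\bv_1,\dots,\bv_{s-1}$. The state at the start of window $s$, together with $\bw_1,\dots,\bw_{s-1}$, is then a function of $\bG$. The entries of $k^{(t+1)/2}\bw_{s'}$ are integers of size at most $k^t$, so this function takes at most
\[
d^{2-\delta}+O(Tkt\log k)\le k^{2-\delta/2}
\]
bits to write down. Given it as advice, and given the fresh vector $\bv_s$, a predictor knows $K_s$ and can simulate window $s$ with at most $Q$ reads. Let it list $\bbeta^{(t)}/R$ for all answers $\bbeta$ in the window. By Theorem~\ref{thm:predict} and Markov's inequality, $\cG$ and (a) occur together with probability at most $2C2^{-t}R/\theta$. Summed over $T/2$ windows, this is at most
\[
80C(t+1)T^{5/2}2^{-t}\le80C(t+1)\lambda^{3/4}\le0.01 .
\]

Next put $\bu=\sum_{s>T/2}\bv_s$, which is independent of the output $\betahat$ of the modified run. By Chebyshev's inequality, the event
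\begin{equation}\label{eq:success}
\|\betahat\|\le2R\quad\text{and}\quad\ip{\bu}{\betahat^{(0)}}>T/8
\end{equation}
has probability $O(R^2/(Tk))=o(1)$. Thus, with probability at least $0.96$, the conclusions of Claim~\ref{clm:instance} hold and the true output violates \eqref{eq:success}.

However, under those conclusions each goal in \eqref{eq:goal} implies \eqref{eq:success}. Under (i), $\|\bX\betahat\|^2\le2\lambda R^2$, so the third statement of the claim gives $\ip{\bu}{\betahat^{(0)}}\ge T/4$. Under (ii), the same statement applies to $\betaopt$, and so
\[
\ip{\bu}{\betahat^{(0)}}\ge\frac T4-\frac{\sqrt{2T}\,\gamma R}{\log(1/\lambda)}>\frac T8 .
\]
In both cases $\|\betahat\|\le2R$. The algorithm therefore fails with probability at least $0.96$ on some admissible instance, a contradiction.
\end{proof}

\section{The Wasted Reads of a Partial Sweep}\label{sec:predict}

We now prove Theorem~\ref{thm:predict}. One would like to say that the unread entries of $\bG_\ell$ contribute nothing predictable. For adaptive predictors this is false. Suppose the advice stores $\bG_1\bv_0$ for a fixed $\bv_0$, and the predictor reads some columns at which $\bv$ disagrees with $\bv_0$. The unread part of $\bv$ is then biased towards $\bv_0$, and its image is partly known.

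We show that such selection biases are essentially the only obstruction. We then show that their effect is carried by sparse vectors, which the following layers damp.

\subsection{Sparse Vectors and Selection Bias}

Call a vector in $\R^k$ \emph{sparse} if it has at most $6pk$ nonzero entries. Let $\|\bx\|_\flat$ be the largest Euclidean norm of a restriction of $\bx$ to at most $6pk$ coordinates. This is a norm, and we put $\rms{\bx}_\flat=(\E\|\bx\|_\flat^2)^{1/2}$. Fix $\eta=28^{-2}$.

\begin{claim}\label{clm:good}
If $p$ is a small enough absolute constant, the following event $\cG$ has probability $1-e^{-\Omega(k)}$. For all sparse $\bx$ and all $\ell$ for which the expressions are defined,
\[
\|\bG_\ell\|\le7,\qquad\|\bG_\ell^\top\bx\|_\flat\le\eta\|\bx\|,\qquad\|\bG_\ell^\top\bG_{\ell+1}^\top\bx\|_\flat\le\eta\|\bx\|.
\]
\end{claim}

\begin{proof}
For fixed unit vectors, $\Pr(|\ip{\bx}{\bG_\ell\bx'}|>u)\le2e^{-ku^2/2}$. Given $\bG_\ell$ with $\|\bG_\ell\|\le7$, the corresponding bound for $\bG_{\ell+1}\bG_\ell$ is $2e^{-ku^2/98}$. The unit sphere of $\R^j$ has a $1/4$-net of size $9^j$, and the norm of a matrix is at most twice its largest bilinear value on such nets. Taking $u=7/2$ gives the first inequality. For the other two, take $u=\eta/2$ and a union bound over pairs of supports and net points. There are only $\exp(O(kp\log(1/p)))$ of these.
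\end{proof}

Given a $\sigma$-field $\cF$ and a random $\br\in\{0,1\}^k$, define for a random vector $\bx$
\[
\hat x_i=\E[x_i\mid\cF,\ r_i=1],\qquad D_\br\bx=\br\circ(\bx-\hat\bx),
\]
with $\hat x_i=0$ if the conditioning event is null. The operator $D_\br$ keeps the selected coordinates and removes their bias. It is self-adjoint and idempotent for the inner product $\E\ip{\cdot}{\cdot}$, so it is a contraction for $\rms{\cdot}$. Moreover $\E[D_\br\bx\mid\cF]=0$.

\begin{claim}\label{clm:sparse}
Suppose $\br$ always has at most $2pk$ zeros. Let $\bar r_i=1$ if $\E[r_i\mid\cF]\ge1/2$, and $\bar r_i=0$ otherwise. Then $\bx=D_\br\bx+\bs+\bh$, where
\begin{equation}\label{eq:split}
\bs=(\one-\br)\circ\bx+(\br-\bar\br)\circ\hat\bx,\qquad\bh=\bar\br\circ\hat\bx .
\end{equation}
The vector $\bs$ is sparse and $\rms{\bs}\le2\rms{\bx}_\flat$. The vector $\bh$ equals $\E[\bx-\bs\mid\cF]$, and $\rms{\bh}\le3\rms{\bx}$.
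\end{claim}

\begin{proof}
The identity is immediate. Put $f_i=\E[r_i\mid\cF]$, so that $\sum_i(1-f_i)\le2pk$. Then $\bar\br$ has at most $4pk$ zeros. Since $s_i=0$ whenever $r_i=\bar r_i=1$, the vector $\bs$ is sparse.

The first term of $\bs$ has norm at most $\|\bx\|_\flat$. For the second, Jensen's inequality gives $f_i\hat x_i^2\le\E[x_i^2\mid\cF]$, and therefore
\[
\E[(r_i-\bar r_i)^2\hat x_i^2\mid\cF]=\min(f_i,1-f_i)\,\hat x_i^2\le\omega_i\,\E[x_i^2\mid\cF],\qquad\omega_i=\min\{1,2(1-f_i)\}.
\]
The weights lie in $[0,1]$ and sum to at most $4pk$, so $\sum_i\omega_ix_i^2\le\|\bx\|_\flat^2$. This bounds $\rms{\bs}$. The statements about $\bh$ follow by taking $\E[\,\cdot\mid\cF]$ in the identity.
\end{proof}

\subsection{The Unread Entries}

In this subsection and the next, the predictor reads at most $pk$ lines of each $\bG_\ell$. Its \emph{transcript} $\tau$ is the list of lines read, with their contents. For the analysis we build a finite random variable $W$, starting from $W=M$ and appending items of two kinds.
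\begin{itemize}
\item A \emph{note} is any function of $(\bG,W)$.
\item A \emph{report of level $\ell$} is a function of $(W,\bv,\tau,\bG_{>\ell})$ and fresh randomness.
\end{itemize}
Here $\bG_{>\ell}=(\bG_{\ell+1},\dots,\bG_t)$. A random vector is \emph{$\ell$-computable} if it is a function of $(W,\bv,\tau,\bG_{>\ell})$. If all reports so far have level at least $\ell$, multiplying the conditional probabilities of the items gives a factorization
\begin{equation}\label{eq:factor}
\Pr(W=w\mid\bG,\bv)=\phi(w,\bG)\,\psi(w,\bv,\tau,\bG_{>\ell}).
\end{equation}

We need one entropy inequality. If $g$ has law $\mu$ on a cube $\{\pm1\}^L$ and $B$ is a set of coordinates, then
\begin{equation}\label{eq:entropy}
\E\sum_{e\in B}\big(\E[g_e\mid g_{B^c}]\big)^2\le2\KL(\mu\,\|\,\text{uniform}).
\end{equation}
This follows from the chain rule, subadditivity of entropy, and Pinsker's inequality. Notes carry no information about $\bv$ given $\bG$ and the earlier items. So \eqref{eq:entropy}, applied to the conditional law of $\sqrt k\,\bv$ with $B$ the set of all coordinates, yields
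\begin{equation}\label{eq:fresh}
\rms{\E[\bv\mid\bG,W]}^2\le\frac2k\,I(\bv;W\mid\bG)\le\frac2k\sum_{\text{reports}}H(\text{report}).
\end{equation}

\begin{claim}\label{clm:unread}
Suppose all reports in $W$ have level at least $\ell$, and let $A>0$. Let $\ba$ and $\br\in\{0,1\}^k$ be $\ell$-computable, with $r_i=1$ only if row $i$ of $\bG_\ell$ is unread and $|a_i|\le A/\sqrt k$. Let $c_j$ indicate that column $j$ of $\bG_\ell$ is unread. Let $\bb$ be a function of $(\bv,\bG_1,\dots,\bG_{\ell-1})$ with $\|\bb\|_\infty\le A/\sqrt k$. For each integer $1\le N\le k$, one can append a report of level $\ell$ and entropy $O(N\log k)$ such that the resulting $W^+$ and $\cF=\sigma(\bG,W^+)$ satisfy
\[
\big|\E\ip{D_\br\ba}{\bG_\ell D_\bc\bb}\big|\le A^2\sqrt k\,\Big(\frac3N+7\sqrt{\frac{H(W^+)}{N^3}}\Big).
\]
\end{claim}

\begin{proof}
Multiply $\ba$ and $\bb$ by $\sqrt k/A$, and let $g_{ij}=\pm1$ be the entries of $\sqrt k\,\bG_\ell$. We must show that
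\[
\Delta:=\frac1{k^2}\sum_{i,j}\E\big[g_{ij}\,r_i(a_i-\hat a_i)\,c_j(b_j-\hat b_j)\big]
\]
satisfies $|\Delta|\le3/N+7\sqrt{H(W^+)/N^3}$.

\emph{Step 1: the report.}
Let $\xi_i=0$ if $r_i=0$, and otherwise let $\xi_i$ be a random sign with mean $a_i$. Define $\zeta_j$ from $c_j$ and $b_j$ in the same way. All roundings use independent randomness. A \emph{pin} is a uniformly random index $i$ together with a freshly rounded copy of $\xi_i$.

Form sets $U,V\subseteq\{1,\dots,k\}$ by including each index in each set independently with probability $N/k$. The report consists of $U$, $V$, the values $(r_i)_{i\in U}$ and $(c_j)_{j\in V}$, and $N'$ independent pins, for a number $N'<N$ chosen as follows.

Condition on $\bG$, $W$ and the part of the report that precedes the pins. By the chain rule, the amounts of information that $N$ successive pins give about $\zeta_j$ sum to at most $H(\zeta_j)\le\log3$. Averaging over $j$, we can therefore choose $0\le N'<N$ so that one further pin is nearly uninformative:
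\begin{equation}\label{eq:pin}
\frac1{k^2}\sum_{i,j}\E\kappa_{ij}\le\frac{\log3}N .
\end{equation}
Here $\kappa_{ij}$ is the divergence of the law of $(\xi_i,\zeta_j)$ given $\cF$ from the product of its marginals. The report has entropy $O(N\log k)$.

\emph{Step 2: passing to covariances.}
Let $E_{ij}$ be the event $r_i=c_j=1$, that is, $\xi_i\zeta_j\ne0$. Put $f_{ij}=\Pr(E_{ij}\mid\cF)$ and
\[
\Gamma_{ij}=\one_{E_{ij}}\Cov(a_i,b_j\mid\cF,E_{ij}).
\]
The covariance is unchanged if $(a_i,b_j)$ is replaced by $(\xi_i,\zeta_j)$. Suppose $f_{ij}>0$. The product of the marginals, conditioned on $E_{ij}$, consists of independent signs with means $\hat a_i$ and $\hat b_j$. By the chain rule, the joint law conditioned on $E_{ij}$ has divergence at most $\kappa_{ij}/f_{ij}$ from it. By Pinsker's inequality, the means of $\xi_i$, $\zeta_j$ and $\xi_i\zeta_j$ given $(\cF,E_{ij})$ are within $\sqrt{2\kappa_{ij}/f_{ij}}$ of $\hat a_i$, $\hat b_j$ and $\hat a_i\hat b_j$. Hence
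\[
\E[\Gamma_{ij}^2\mid\cF]\le18\kappa_{ij},\qquad
\big|\E[r_i(a_i-\hat a_i)c_j(b_j-\hat b_j)-\Gamma_{ij}\mid\cF]\big|\le2\kappa_{ij}.
\]
Both bounds are trivial if $f_{ij}=0$. Since $g_{ij}$ is $\cF$-measurable, \eqref{eq:pin} gives
\begin{equation}\label{eq:cov}
\Big|\Delta-\frac1{k^2}\sum_{i,j}\E[g_{ij}\Gamma_{ij}]\Big|\le\frac3N,
\qquad
\frac1{k^2}\sum_{i,j}\E\Gamma_{ij}^2\le\frac{20}N .
\end{equation}

\emph{Step 3: passing to a block.}
The definition of $\Gamma_{ij}$ already conditions on $r_i$ and $c_j$. So $\Gamma_{ij}$ does not change if $i$ is added to $U$ or $j$ to $V$, and the pair $(g_{ij},\Gamma_{ij})$ is independent of the event $\{i\in U,\ j\in V\}$. Let
\[
B=\{i\in U:r_i=1\}\times\{j\in V:c_j=1\},
\]
a block of entries of $\bG_\ell$ that is determined by $W^+$. Since $\Gamma_{ij}=0$ outside $E_{ij}$,
\begin{equation}\label{eq:block}
\E\sum_{(i,j)\in B}g_{ij}\Gamma_{ij}=\frac{N^2}{k^2}\sum_{i,j}\E[g_{ij}\Gamma_{ij}],
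\qquad
\E\sum_{(i,j)\in B}\Gamma_{ij}^2\le20N .
\end{equation}

\emph{Step 4: deleting the block.}
For $(i,j)\in B$ we have $\Gamma_{ij}=\Cov(a_i,b_j\mid\cF)$. We show that this is a function of $W^+$ and the entries of $\bG$ outside $B$.

Let $\bG$ and $\bG'$ both be possible given $W^+=w$, and suppose they agree outside $B$. They have the same advice $M$. If $\bv$ is possible given $(\bG,w)$, the run on $(\bG,\bv)$ reads no line that meets $B$. So the run on $(\bG',\bv)$ has the same transcript, and the values of $\psi$, $\ba$ and $\bb$ are the same. The argument also applies with $\bG$ and $\bG'$ exchanged. By \eqref{eq:factor} for $W^+$, the conditional law of $\bv$ is proportional to $\psi$. Hence $(\ba,\bb)$ has the same conditional law in the two cases, as required.

Now apply \eqref{eq:entropy} to the law of the signs of $\bG$ given $W^+=w$, and average over $w$. The average divergence is $I(\bG;W^+)\le H(W^+)$. By the Cauchy--Schwarz inequality,
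\[
\Big|\E\sum_{B}g_{ij}\Gamma_{ij}\Big|
=\Big|\E\sum_{B}\E[g_{ij}\mid W^+,\bG_{B^c}]\,\Gamma_{ij}\Big|
\le\sqrt{2H(W^+)\cdot20N}.
\]
Together with \eqref{eq:cov} and \eqref{eq:block}, this proves the claim.
\end{proof}

\subsection{Removing the Layers}

Write $\bz_\ell=\bP_\ell\bv$. We first treat a single prediction.

\begin{claim}\label{clm:single}
Let $k,t,\delta$ be as in Theorem~\ref{thm:predict}. If a predictor has $k^{2-\delta}$ bits of advice, reads at most $pk$ lines of each $\bG_\ell$, and outputs one vector $\ba$ with $\|\ba\|\le1$, then $|\E[\one_\cG\ip{\ba}{\bz_t}]|=O(2^{-t})$.
\end{claim}

\begin{proof}
Put $A=k^{\delta/24}$ and $N=\lceil k^{1-\delta/4}\rceil$. Append $\one_\cG$ as a note and set $\ba_t=\one_\cG\ba$. For $\ell=t,\dots,1$ we construct
\[
\ba_{\ell-1}=\bG_\ell^\top\bx_{\ell-1}+\bx'_{\ell-1},
\]
where $\bx_{\ell-1}$ and $\bx'_{\ell-1}$ are sparse, $(\ell-1)$-computable, and zero outside $\cG$. With $\Phi_\ell=\sqrt\eta\,\rms{\bx_\ell}+\rms{\bx'_\ell}$, the construction will give
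\begin{gather}
\big|\E\ip{\ba_\ell}{\bz_\ell}-\E\ip{\ba_{\ell-1}}{\bz_{\ell-1}}\big|=O(7^t/A),\label{eq:keep}\\
\Phi_{t-1}=O(1),\qquad\Phi_{\ell-1}\le\tfrac12\Phi_\ell+O(k^{-2})\quad(\ell<t).\label{eq:shrink}
\end{gather}
Since $\rms{\ba_\ell}\le196\,\Phi_\ell$ for $\ell<t$, we may assume inductively that $\rms{\ba_\ell}=O(1)$. Each stage appends one report from Claim~\ref{clm:unread} and one note of $O(k\log k)$ bits. So throughout the construction $H(W)\le2k^{2-\delta}$, and \eqref{eq:fresh} gives
\begin{equation}\label{eq:fresh2}
\rms{\E[\bv\mid\bG,W]}=O(k^{-\delta/8}\log k)=O(1/A).
\end{equation}

\emph{Step 1: truncation.}
On the event $\|\ba_\ell\|>A\sqrt p$, replace $\ba_\ell$ by zero, and likewise $\bx_\ell$ and $\bx_\ell'$ if $\ell<t$. This does not increase $\Phi_\ell$. It changes $\E\ip{\ba_\ell}{\bz_\ell}$ by at most $7^t\rms{\ba_\ell}^2/(A\sqrt p)$. Now at most $pk$ entries of $\ba_\ell$ exceed $A/\sqrt k$ in size. Set $r_i=0$ at those entries and at the rows of $\bG_\ell$ that were read, and $r_i=1$ elsewhere. Let $\bc$ indicate the unread columns. Both $\br$ and $\bc$ have at most $2pk$ zeros.

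Obtain $\bb$ from $\bz_{\ell-1}$ by zeroing the entries that exceed $A/\sqrt k$ in size. For fixed $\bx$ we have $\E(\bG_1\bx)_j^4\le3\|\bx\|^4/k^2$ and $\E\|\bG_1\bx\|^4\le(1+2/k)\|\bx\|^4$. So each entry of $\bz_{\ell-1}$ has fourth moment at most $6/k^2$, and $\rms{\bz_{\ell-1}-\bb}^2\le6/A^2$.

\emph{Step 2: splitting.}
Append the report of Claim~\ref{clm:unread}, and let $\cF$ be the resulting $\sigma$-field. Apply Claim~\ref{clm:sparse} twice:
\[
\ba_\ell=D_\br\ba_\ell+\bs+\bh,\qquad
\bq:=\bG_\ell^\top D_\br\ba_\ell=D_\bc\bq+\bs'+\bh' .
\]
All these vectors vanish outside $\cG$, because $\cG\in\cF$. Since $\bz_\ell=\bG_\ell\bz_{\ell-1}$ and $D_\bc$ is self-adjoint,
\begin{align*}
\E\ip{\ba_\ell}{\bz_\ell}
={}&\E\ip{\bG_\ell^\top\bs+\bs'}{\bz_{\ell-1}}
+\E\ip{D_\br\ba_\ell}{\bG_\ell D_\bc\bz_{\ell-1}}\\
&+\E\ip{\bP_{\ell-1}^\top(\bG_\ell^\top\bh+\bh')}{\bv}.
\end{align*}
In the second term, replacing $\bz_{\ell-1}$ by $\bb$ costs $O(1/A)$. Claim~\ref{clm:unread} bounds what remains by $O(A^2k^{-\delta/8})=O(1/A)$. In the third term the left vector is $\cF$-measurable, so that term is $O(7^t/A)$ by \eqref{eq:fresh2}.

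\emph{Step 3: contraction.}
If $\ell=t$, Claim~\ref{clm:sparse} gives $\rms{\bs}\le2$ and $\rms{\bs'}\le14$. If $\ell<t$, then $\ba_\ell=\bG_{\ell+1}^\top\bx_\ell+\bx_\ell'$, and Claims~\ref{clm:good} and~\ref{clm:sparse} give
\begin{gather*}
\rms{\bs}\le2\rms{\ba_\ell}_\flat\le2\big(\eta\rms{\bx_\ell}+\rms{\bx_\ell'}\big)\le2\Phi_\ell,\\
\rms{\bG_\ell^\top(\ba_\ell-\bs)}_\flat\le\eta\big(\rms{\bx_\ell}+\rms{\bx_\ell'}+\rms{\bs}\big)\le3\sqrt\eta\,\Phi_\ell .
\end{gather*}
Because $\bh=\E[\ba_\ell-\bs\mid\cF]$, the vector $\bq$ is $\bG_\ell^\top(\ba_\ell-\bs)$ minus its conditional mean. Jensen's inequality gives $\rms{\bq}_\flat\le6\sqrt\eta\,\Phi_\ell$, and so $\rms{\bs'}\le12\sqrt\eta\,\Phi_\ell$. Altogether,
\[
\sqrt\eta\,\rms{\bs}+\rms{\bs'}\le14\sqrt\eta\,\Phi_\ell=\tfrac12\Phi_\ell .
\]

\emph{Step 4: restoring computability.}
By \eqref{eq:split}, the vectors $\bs$, $\bq$ and $\bs'$ are explicit functions of $\ba_\ell,\br,\bc,\bG_\ell$ and the four $\cF$-measurable vectors $\bar\br,\bar\bc,\hat\ba_\ell,\hat\bq$. The entries of $\hat\ba_\ell$ have size at most $A/\sqrt k$. So $\|\bq\|\le14A$, and the entries of $\hat\bq$ have size at most $14A$.

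Append these four vectors as a note, with $\hat\ba_\ell$ and $\hat\bq$ rounded towards zero to multiples of $k^{-3}$. This takes $O(k\log k)$ bits. Define $\bx_{\ell-1}$ and $\bx'_{\ell-1}$ by evaluating the formulas for $\bs$ and $\bs'$ with the rounded values. They are sparse, $(\ell-1)$-computable, zero outside $\cG$, and within $O(k^{-2})$ of $\bs$ and $\bs'$. This proves \eqref{eq:keep} and \eqref{eq:shrink}.

After $t$ stages, $|\E\ip{\ba_0}{\bv}|\le\rms{\ba_0}=O(2^{-t}+k^{-2})$. The accumulated error in \eqref{eq:keep} is $O(t7^tk^{-\delta/24})$. Both are $O(2^{-t})$ when $\gamma_1$ is small.
\end{proof}

\subsection{From One Prediction to a List}

Although a good prediction is hard to find, it is easy to recognize. The predictor can estimate correlations by sampling each layer, much as in the classical simulation of Forrelation \cite{AA}.

\begin{proof}[Proof of Theorem~\ref{thm:predict}]
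Put $\rho=p/4$. Let $\bXi_1,\dots,\bXi_t$ be diagonal matrices whose diagonal entries are independent of each other and of $(\bG,\bv)$, and equal $1/\rho$ with probability $\rho$ and $0$ otherwise. Define $\tilde\bz_0=\bv$ and $\tilde\bz_\ell=\bXi_\ell\bG_\ell\tilde\bz_{\ell-1}$.

Extend the predictor as follows. After forming its list, it computes $\tilde\bz_t$ by reading the selected rows. It then outputs a vector $\ba^*\in\mathcal L\cup\{0\}$ that maximizes $\ip{\ba}{\tilde\bz_t}$. If some $\bXi_\ell$ selects more than $pk/2$ rows, which has probability $e^{-\Omega(k)}$, it reads nothing further and outputs $0$. Claim~\ref{clm:single} applies for each fixed choice of the $\bXi_\ell$, so $\E[\one_\cG\ip{\ba^*}{\bz_t}]=O(2^{-t})$.

For $\ba\in\mathcal L$, telescoping gives
\[
\ip{\ba}{\tilde\bz_t-\bz_t}=\sum_{\ell=1}^t\ip{\bG_{\ell+1}^\top\cdots\bG_t^\top\ba}{(\bXi_\ell-\Id)\bG_\ell\tilde\bz_{\ell-1}} .
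\]
The vector $\tilde\bz_{\ell-1}$ is independent of $\bG_\ell$. By Hoeffding's inequality, $\|\bG_\ell\tilde\bz_{\ell-1}\|_\infty\le k^{-2/5}\|\tilde\bz_{\ell-1}\|$ except with probability $2k\exp(-k^{1/5}/2)$.

Condition on $\bG$, $\bv$ and $\bXi_1,\dots,\bXi_{\ell-1}$, and suppose that this bound and $\cG$ hold. The list is then fixed. The $\ell$th term above is a linear combination of the centered diagonal entries of $\bXi_\ell$, with coefficient vector of norm at most $(7/\rho)^tk^{-2/5}$. For small $\gamma_1$, Hoeffding's inequality shows that it exceeds $k^{-1/5}$ in size with probability at most $2\exp(-k^{3/10})$.

Take a union bound over $\ell$ and the list. On $\cG$, outside an event of probability $\exp(-\Omega(k^{1/5}))$,
\[
\max_{\ba\in\mathcal L\cup\{0\}}\ip{\ba}{\bz_t}\le\ip{\ba^*}{\bz_t}+2tk^{-1/5}.
\]
On the exceptional part of $\cG$, all these inner products have size at most $7^t$. Taking expectations and using $tk^{-1/5}\le2^{-t}$ completes the proof.
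\end{proof}

\section{Conclusion}\label{sec:conclude}

We considered ridge regression over a convex set given by projections, with $d^{2-\delta}$ bits of memory and $d^{-\gamma\delta}\le\lambda\le\gamma$. In this setting, the worst-case number of reads is $\min(m,n)/\sqrt\lambda$ up to logarithmic factors, provided the memory can hold $O(m+n)$ numbers. Mixing rows with columns, choosing them adaptively, and storing a subquadratic preconditioner cannot change this count. The result concerns the worst case, and it does not exclude gains on structured matrices.

Two restrictions remain. The exponent $\gamma$ is small, and we do not know how far the range of $\lambda$ can be extended. The proof also needs the projection oracle, which supplies a fresh random vector in each window. For $K=\R^n$, the same statement would be a polynomially superlinear time-space lower bound for a problem whose whole output fits in memory. We know of no technique that gives such bounds.

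\end{document}
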